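# Simpler Analysis of Alternating Stochastic Gradient Method for Stochastic Bilevel Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Yin showed that alternating SGD with single-timescale stepsizes (ALSET) solves nonconvex stochastic bilevel problems at the $O(1/\sqrt K)$ rate of ordinary SGD. Their proof rests on the smoothness of the lower-level solution map. We give a shorter proof that does not use this property. We add the lower-level optimality gap to the objective and evaluate it along a noise-free copy of the lower-level iterates. The resulting function is smooth, so the usual descent inequality applies to it directly. The proof covers the original stepsizes, every number of inner steps and the original dependence on the condition number. We also show that two details of the printed theorem are false, and we prove their correct forms.

## 1 Introduction

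The convergence proof of stochastic gradient descent (SGD) on a smooth function takes a few lines: apply the descent inequality, take expectations and sum. Known proofs are much longer when the objective depends on the solution of a second problem, as in the *stochastic bilevel problem*

$$
\min_{x\in\mathbb R^d}\ F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d'}}g(x,y). \tag{1}
$$

Here $f=\mathbb E_\xi f(\cdot\,;\xi)$ and $g=\mathbb E_\phi\, g(\cdot\,;\phi)$ are accessed through samples.

ALSET alternates $T$ SGD steps on $y$ with one step on $x$. Chen, Sun and Yin [1, Theorem 1] proved that it converges at the rate of SGD, even when $T$ is constant and both stepsizes have order $1/\sqrt K$. The difficulty is that noise in $x$ moves the target $y^*(x)$. They control this motion by showing that $\nabla y^*$ is Lipschitz and expanding $y^*$ inside $\|y-y^*(x)\|^2$.

The **main goal** of this paper is to prove their theorem by the ordinary SGD argument.

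### 1.1 Main results

We measure the lower-level error by the gap $g(x,y)-g(x,y^*(x))$. Its gradient in $x$ does not contain $\nabla y^*$, so the gap is smooth as soon as $y^*$ is Lipschitz.

**C1)** We prove the convergence of ALSET from three short lemmas. The proof needs no Lipschitz bound on $\nabla y^*$, no expansion of $y^*$, no uniform bound on the second moment of the update and no balancing parameters.

**C2)** We recover the rate $O(\kappa^3/K+\kappa^{5/2}/\sqrt K)$ of [1], where $\kappa$ is the condition number. We also recover its min-max rate under fewer assumptions.

**C3)** We correct two details of the printed statement. The bound on the lower-level error holds on average but fails for the last iterate. Random truncation of the Neumann series costs a factor $\log K$, which disappears if the series is summed.

### 1.2 Other related works

**Single-timescale analyses.** Shen and Chen [2] remove the bounded-gradient requirement of [1] but keep the smoothness of $y^*$. Huang, Wu, Ma and Ling [3] showed that this smoothness is unnecessary. They compare the lower-level iterates with a run in which $x$ is frozen at its latest value. This bounds the current error by a weighted sum of displacements over the whole past, which must then be controlled jointly with the upper-level descent. Our inequalities involve only consecutive iterates.

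| | [1] | [2] | [3] | This paper |
|---|---|---|---|---|
| Uses Lipschitz continuity of $\nabla y^*$ | yes | yes | no | no |
| Uses a uniform second-moment bound on the $x$-update | yes | no | no | no |
| Sums over past displacements | no | no | yes | no |
| Inner steps $T$ | any | 1 | 1 | any |

*Table 1: Ingredients of proofs of the $O(1/\sqrt K)$ rate.*

**Optimality gaps as Lyapunov functions.** The idea of using the gap is not ours. The closest argument is that of Yang, Orvieto, Lucchi and He [4] for min-max problems. They use $F+c(F-f)$ to avoid the smoothness of $y^*$, and their sample complexity has one more factor of $\kappa$ than that of [1]. Xiao, Lu and Chen [5] use the smoothness of the gap in deterministic bilevel optimization, and Huang [6] uses the gap for momentum methods.

**Virtual iterates.** Auxiliary sequences are a standard device; see, e.g., [3, 7]. Our contribution is to evaluate the gap on a noise-free auxiliary sequence. This makes the descent over the $T$ inner steps deterministic and preserves the dependence on $\kappa$.

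**Organization.** Section 2 states the theorem and the three lemmas, and Section 3 treats min-max problems. Appendix A contains the complete convergence proof, and Appendix B contains the counterexamples.

## 2 Simpler Analysis of Alternating Stochastic Gradient Method

### 2.1 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We work under the assumptions of [1], writing $\ell,\mu$ for its $\ell_{g,1},\mu_g$.

**Assumption 1 (Lipschitz continuity).** The maps $f,\nabla f,\nabla g,\nabla^2g$ are Lipschitz in $(x,y)$ with constants $\ell_{f,0},\ell_{f,1},\ell,\ell_{g,2}$.

**Assumption 2 (Strong convexity).** Each function $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3 (Stochastic derivatives).** Samples of $\nabla f,\nabla g,\nabla^2g$ are unbiased, with variances at most $\sigma_f^2,\sigma_{g,1}^2,\sigma_{g,2}^2$.

As is implicit in [1], samples are drawn independently and $\inf F>-\infty$. Define

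$$
\kappa:=\frac\ell\mu,\qquad L_f:=(1+\kappa)\Big(\ell_{f,1}+\frac{\ell_{f,0}\ell_{g,2}}{\mu}\Big),\qquad L:=(1+3\kappa)L_f .
$$

This $L_f$ equals the constant of the same name in [1]. The surrogate gradient is

$$
\overline\nabla f:=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf. \tag{2}
$$

The following facts are standard [8]. We prove them in Appendix A.1.

**Proposition 1.** *The map $y^*$ is continuously differentiable and $\kappa$-Lipschitz. The map $\overline\nabla f$ is $L_f$-Lipschitz in $(x,y)$, and $\nabla F(x)=\overline\nabla f(x,y^*(x))$.*

### 2.2 Main results: Convergence of ALSET

Given $x^0,y^0$ and stepsizes $\alpha,\beta>0$, iteration $k$ of ALSET sets $y^{k,0}=y^k$ and computes

$$
\begin{aligned}
y^{k,t+1}&=y^{k,t}-\beta\nabla_yg(x^k,y^{k,t};\phi^{k,t}),\quad 0\le t<T,\qquad y^{k+1}=y^{k,T},\\
x^{k+1}&=x^k-\alpha h^k .
\end{aligned} \tag{3}
$$

Here $h^k$ estimates $\overline\nabla f(x^k,y^{k+1})$. Let $\mathbb E_k$ denote expectation given the history up to $y^{k+1}$, and put $\bar h^k:=\mathbb E_kh^k$. Let $b$ and $\sigma^2$ be bounds on the bias and variance:

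$$
\|\bar h^k-\overline\nabla f(x^k,y^{k+1})\|\le b,\qquad \mathbb E_k\|h^k-\bar h^k\|^2\le\sigma^2. \tag{4}
$$

Proposition 2 below supplies these bounds. The stepsizes in [1, Theorem 1] are

$$
\alpha=\min\Big\{\bar\alpha_1,\bar\alpha_2,\frac a{\sqrt K}\Big\},\qquad
\beta=\frac{8\kappa L_f+\eta L_{yx}\tilde C_f^2\bar\alpha_1}{4T\mu}\,\alpha, \tag{5}
$$

where $1/\bar\alpha_1=2L+L_fL_{yx}/(\kappa\eta)$ in our notation. The values of the constants $a,\eta,\bar\alpha_2>0$ and $L_{yx},\tilde C_f\ge0$ play no role in our proof.

**Theorem 1 (Nonconvex).** *Suppose that Assumptions 1–3 and (4) hold. Let $T\ge1$ and*

$$
\alpha\le\frac1{2L},\qquad \frac{2\kappa L_f}{\mu T}\,\alpha\le\beta\le\frac1\ell. \tag{6}
$$

*Put $\Delta:=F(x^0)-\inf F+\frac{L_f}{\kappa}\|y^0-y^*(x^0)\|^2$. Then, for every $K\ge 1$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla F(x^k)\|^2+\frac{L_f^2}{3}\|y^{k+1}-y^*(x^k)\|^2\Big]
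\le\frac{2\Delta}{\alpha K}+L\alpha\sigma^2+\frac{8L_f^2}{\mu}\beta\sigma_{g,1}^2+8b^2. \tag{7}
$$

*In particular, with the stepsizes (5) and $b^2=O(1/\sqrt K)$,*

$$
\frac1K\sum_{k=1}^{K}\mathbb E\Big[\|\nabla F(x^k)\|^2+\|y^k-y^*(x^k)\|^2\Big]=O\Big(\frac{1+\sigma^2}{\sqrt K}\Big). \tag{8}
$$

We now specify $h^k$. With all derivatives taken at $(x^k,y^{k+1})$, let

$$
h^k=\nabla_xf(\xi)-\nabla^2_{xy}g(\phi_0)\,Q\,\nabla_yf(\xi). \tag{9}
$$

Put $P_0=I$ and $P_n=(I-\gamma\nabla^2_{yy}g(\phi_n))P_{n-1}$. The two usual choices of $Q$ are

$$
Q_{\rm rand}=\gamma NP_{N'},\quad N'\text{ uniform on }\{0,\dots,N-1\},
\qquad\text{and}\qquad Q_{\rm sum}=\gamma\sum_{n=0}^{N-1}P_n .
$$

The first is used in [1, 8, 9]. The second is its average over $N'$, as in [10]. Each needs fewer than $N$ Hessian-vector products. The range $\{1,\dots,N\}$ printed in [1] omits the first term of the Neumann series, so we use the range in [9].

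**Proposition 2 (Bias and variance).** *Under Assumptions 1–3, let $\gamma=\min\{1/\ell,\ \mu/(\mu^2+\sigma_{g,2}^2)\}$. If $0\preceq\nabla^2_{yy}g(\phi)\preceq\ell I$ almost surely, one may instead take $\gamma=1/\ell$. For $K\ge2$ and $N=\lceil\log K/(\gamma\mu)\rceil$, the bounds (4) hold with*

$$
b=\frac{\kappa\ell_{f,0}}K,\qquad \sigma^2=2(\ell_{f,0}^2+\sigma_f^2)\Big(1+M\,\frac{\ell^2+\sigma_{g,2}^2}{\mu^2}\Big),
$$

*where $M=4$ for $Q_{\rm sum}$ and $M=1+\log K$ for $Q_{\rm rand}$.*

The choice $\gamma=1/\ell$ made in [1] needs some such restriction on the Hessian noise. In one dimension, $\mathbb EP_n^2$ grows exponentially when the variance of the sampled Hessian exceeds $\ell^2$.

For the dependence on $\kappa$, we follow [1] in treating $\Delta$ and the constants of Assumptions 1 and 3 as fixed.

**Proposition 3 (Condition number).** *Let $\sigma^2=O(\kappa^2)$ and $b=O(\kappa/K)$. Take parameters satisfying (6), of the orders used in [1, Proposition 2]:*

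$$
T=\Theta(\kappa^4),\qquad \alpha=\Theta\big(\min\{\kappa^{-3},\kappa^{-5/2}K^{-1/2}\}\big),\qquad \beta=\Theta(\alpha).
$$

*Then the right side of (7) is $O(\kappa^3/K+\kappa^{5/2}/\sqrt K)$.*

**Discussion of Theorem 1.** The proof in [1] uses (4) with $b^2=O(1/\sqrt K)$ and $\sigma=O(1)$. From the same input, (8) gives the same $O(1/\sqrt K)$ rate for every $T$ and $\eta$. Proposition 2 establishes this input for $Q_{\rm sum}$.

Our conclusions differ from the printed ones in two places. First, [1] asserts without proof that $\mathbb E\|y^K-y^*(x^K)\|^2=O(1/\sqrt K)$, whereas (8) bounds the average, as do [2, 3]. Second, [1] quotes a variance bound for $Q_{\rm rand}$ that is independent of $N$, whereas ours leads to the rate $O(\log K/\sqrt K)$ for that estimator. Neither difference can be removed.

**Proposition 4 (Counterexamples).** *Fix $T\ge1$ and $a,c>0$, and let $\alpha=a/\sqrt K$ and $\beta=c\alpha$. This is the form of (5) for large $K$. Each of the following holds for some problem with $F\ge0$ that satisfies Assumptions 1–3 with absolute constants.*

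*(i) For either estimator, $\limsup_{K\to\infty}\sqrt K\,\mathbb E\|y^K-y^*(x^K)\|^2=\infty$.*

*(ii) For $Q_{\rm rand}$ with $\gamma=1/\ell$ and any $N\le\sqrt K$, we have $\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|^2=\Omega(\log K/\sqrt K)$.*

### 2.3 Proof outline

Define the Lyapunov function

$$
V(x,w):=F(x)+\frac{L_f}{\ell}\big[g(x,w)-g(x,y^*(x))\big]\ \ge\ \inf F .
$$

We evaluate it along a noise-free copy of the lower-level iterates, driven by the same sequence $x^k$. Set $w^0=y^*(x^0)$ and

$$
w^{k,0}=w^k,\qquad w^{k,t+1}=w^{k,t}-\beta\nabla_yg(x^k,w^{k,t}),\qquad w^{k+1}=w^{k,T}.
$$

The error in $\bar h^k$ then splits into a lag $d_k$ and a remainder $e_k$:

$$
d_k:=L_f\|w^{k+1}-y^*(x^k)\|,\qquad e_k:=L_f\|y^{k+1}-w^{k+1}\|+b .
$$

Indeed, Proposition 1 and (4) give

$$
\|\bar h^k-\nabla F(x^k)\|\le L_f\|y^{k+1}-y^*(x^k)\|+b\le d_k+e_k. \tag{10}
$$

The next three lemmas hold under the hypotheses of (7).

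**Lemma 1 (Descent of upper level).**

$$
\mathbb E_kV(x^{k+1},w^{k+1})-V(x^k,w^{k+1})\le-\frac\alpha2\|\nabla F(x^k)\|^2+\alpha d_k^2+\frac\alpha2(d_k+e_k)^2+\frac{L\alpha^2\sigma^2}2 .
$$

**Lemma 2 (Descent of lower level).**

$$
V(x^k,w^{k+1})-V(x^k,w^k)\le-2\alpha d_k^2 .
$$

**Lemma 3 (Noise of lower level).**

$$
\mathbb E\|y^k-w^k\|^2\le \exp(-2\mu\beta Tk)\,\|y^0-w^0\|^2+\frac{\beta\sigma_{g,1}^2}{\mu}.
$$

Lemma 2 absorbs the lag in Lemma 1, and Lemma 3 bounds the remainder. Summing over $k$ gives (7). The motion of $x^k$ does not enter Lemma 3, because $y$ and $w$ always follow the same function $g(x^k,\cdot)$.

## 3 Application to Stochastic Min-Max Problems

The proof of (7) uses Assumption 1 only through two facts:

- $g$ is $C^2$ with $\ell$-Lipschitz gradient.
- $\overline\nabla f$ is an $L_f$-Lipschitz map with $\nabla F(x)=\overline\nabla f(x,y^*(x))$.

When $g=-f$, we have $F(x)=\max_yf(x,y)$. We may then take $\overline\nabla f=\nabla_xf$, $L_f=\ell$ and $h^k=\nabla_xf(x^k,y^{k+1};\xi^k)$, so that $b=0$.

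**Proposition 5.** *Let $f$ be $C^2$, have $\ell$-Lipschitz gradient and be $\mu$-strongly concave in $y$. Let its stochastic gradients be unbiased with variance at most $\sigma_f^2$, and let $\inf F>-\infty$. With $T=\lceil\kappa\rceil$, $\alpha=1/(8\kappa\ell\sqrt K)$ and $\beta=1/(4\ell\sqrt K)$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x^k)\|^2\le\frac{\kappa\,(16\ell\Delta+3\sigma_f^2)}{\sqrt K}.
$$

*Proof.* Since $L\le4\kappa\ell$ and $\beta=2\kappa\alpha$, condition (6) holds. Substitute into (7). ∎

This gives the $O(\kappa^3\epsilon^{-2})$ sample complexity of [1] for reaching $\mathbb E\|\nabla F\|^2\le\epsilon$, without Lipschitz continuity of $f$ or $\nabla^2f$.

## Appendix A Proof for stochastic bilevel problem

### A.1 Auxiliary facts

*Proof of Proposition 1.* The implicit function theorem, applied to $\nabla_yg(x,y^*(x))=0$, gives $(\nabla y^*)^\top=-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}$. This matrix has norm at most $\kappa$, and the chain rule gives the formula for $\nabla F$.

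The three factors of the product in (2) are bounded by $\ell$, $1/\mu$ and $\ell_{f,0}$. They are Lipschitz with constants $\ell_{g,2}$, $\ell_{g,2}/\mu^2$ and $\ell_{f,1}$, where the second follows from $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Hence $\overline\nabla f$ is Lipschitz with constant

$$
\ell_{f,1}+\frac{\ell_{g,2}\ell_{f,0}}{\mu}+\frac{\ell\,\ell_{g,2}\ell_{f,0}}{\mu^2}+\kappa\ell_{f,1}=L_f. \qquad\blacksquare
$$

We also use one identity for gradient steps. For $\beta\le1/\ell$ and any $x,y,w$,

$$
\big(y-\beta\nabla_yg(x,y)\big)-\big(w-\beta\nabla_yg(x,w)\big)=A(y-w),\qquad 0\preceq A\preceq(1-\mu\beta)I, \tag{11}
$$

with the symmetric matrix $A=I-\beta\int_0^1\nabla^2_{yy}g(x,w+s(y-w))\,ds$.

### A.2 Proof of Lemma 1

Since $\nabla_yg(x,y^*(x))=0$, the chain rule gives

$$
\nabla_xV(x,w)=\overline\nabla f(x,y^*(x))+\frac{L_f}\ell\nabla_xg(x,w)-\frac{L_f}\ell\nabla_xg(x,y^*(x)).
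$$

The map $x\mapsto(x,y^*(x))$ is Lipschitz with constant $\sqrt{1+\kappa^2}\le\frac32\kappa$. The three terms are therefore Lipschitz in $x$ with constants $\frac32\kappa L_f$, $L_f$ and $\frac32\kappa L_f$. So $V(\cdot,w)$ is $L$-smooth.

The same formula shows that $\nabla_xV(x^k,w^{k+1})=p+u$, where $p=\nabla F(x^k)$ and $\|u\|\le d_k$. The point $w^{k+1}$ is determined by $x^0,\dots,x^k$. The descent inequality and $L\alpha\le\frac12$ thus give

$$
\mathbb E_kV(x^{k+1},w^{k+1})-V(x^k,w^{k+1})\le\alpha\Big[-\langle p+u,\bar h^k\rangle+\tfrac14\|\bar h^k\|^2\Big]+\frac{L\alpha^2\sigma^2}2 .
$$

The bracket equals

$$
-\tfrac12\|p\|^2+\|u\|^2+\tfrac12\|\bar h^k-p\|^2-\|u+\tfrac12\bar h^k\|^2 .
$$

Drop the last term, and use $\|u\|\le d_k$ and (10). ∎

### A.3 Proof of Lemma 2

Let $r_t=\nabla_yg(x^k,w^{k,t})$ for $0\le t\le T$. Applying (11) to $w^{k,t}$ and $w^{k,t+1}$ gives $r_{t+1}=A_tr_t$ with $0\preceq A_t\preceq I$. Hence $\|r_t\|$ is nonincreasing and $\langle r_{t+1},r_t\rangle\ge\|r_{t+1}\|^2$. By convexity,

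$$
g(x^k,w^{k,t})-g(x^k,w^{k,t+1})\ge\beta\langle r_{t+1},r_t\rangle\ge\beta\|r_T\|^2 .
$$

Strong convexity gives $\|r_T\|\ge\mu d_k/L_f$. Summing over $t<T$ and using (6),

$$
V(x^k,w^k)-V(x^k,w^{k+1})\ge\frac{\mu\beta T}{\kappa L_f}\,d_k^2\ge2\alpha d_k^2. \qquad\blacksquare
$$

### A.4 Proof of Lemma 3

The noise in each $y$-step has conditional mean zero, so (11) gives

$$
\mathbb E\|y^{k,t+1}-w^{k,t+1}\|^2\le(1-\mu\beta)^2\,\mathbb E\|y^{k,t}-w^{k,t}\|^2+\beta^2\sigma_{g,1}^2 .
$$

Iterate over the first $kT$ inner steps and use $1-(1-\mu\beta)^2\ge\mu\beta$. ∎

### A.5 Proof of Theorem 1

Add Lemmas 1 and 2, and use the inequality

$$
-d^2+\tfrac12(d+e)^2\le 2e^2-\tfrac16(d+e)^2,
$$

whose two sides differ by $\frac13(d-2e)^2$. Take expectations and sum over $k<K$. Since $V(x^0,w^0)=F(x^0)$ and $V\ge\inf F$,

$$
\sum_{k<K}\mathbb E\Big[\|\nabla F(x^k)\|^2+\tfrac13(d_k+e_k)^2\Big]\le\frac{2(F(x^0)-\inf F)}\alpha+KL\alpha\sigma^2+4\sum_{k<K}\mathbb Ee_k^2 .
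$$

By (6), $\sum_{k\ge1}\exp(-2\mu\beta Tk)\le1/(2\mu\beta T)\le1/(4\kappa L_f\alpha)$. Lemma 3 and $e_k^2\le2L_f^2\|y^{k+1}-w^{k+1}\|^2+2b^2$ then give

$$
4\sum_{k<K}\mathbb Ee_k^2\le\frac{2L_f}{\kappa\alpha}\|y^0-y^*(x^0)\|^2+K\Big(\frac{8L_f^2}\mu\beta\sigma_{g,1}^2+8b^2\Big).
$$

Together with (10), this proves (7).

The stepsizes (5) always satisfy the first two inequalities of (6), and they satisfy $\beta\le1/\ell$ for large $K$. The right side of (7) is then $O((1+\sigma^2)/\sqrt K)$.

It remains to shift the indices. To include $\nabla F(x^K)$, apply (7) to $K+1$ iterations with the same stepsizes. For the lower level, use

$$
\|y^{k+1}-y^*(x^{k+1})\|\le\|y^{k+1}-y^*(x^k)\|+\kappa\alpha\|h^k\|.
$$

By (4), (7) and (10), the average of $\mathbb E\|h^k\|^2$ is $O(1+\sigma^2)$. Since $\alpha^2=O(1/K)$, we obtain (8). ∎

### A.6 Proofs of Propositions 2 and 3

Let $H=\nabla^2_{yy}g$ and let $\hat H$ be a sample of it. Both estimators have mean $H^{-1}(I-(I-\gamma H)^N)$. By independence, the bias of (9) is at most $\kappa\ell_{f,0}(1-\gamma\mu)^N\le\kappa\ell_{f,0}/K$.

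For the first choice of $\gamma$ and any fixed $v$,

$$
\mathbb E\|(I-\gamma\hat H)v\|^2\le\big((1-\gamma\mu)^2+\gamma^2\sigma_{g,2}^2\big)\|v\|^2\le(1-\gamma\mu)\|v\|^2 .
$$

For the second choice, the same final bound follows from $(I-\gamma\hat H)^2\preceq I-\gamma\hat H$. Thus $\mathbb E\|P_nv\|^2\le(1-\gamma\mu)^n\|v\|^2$. Averaging over $N'$ for $Q_{\rm rand}$, and using Minkowski's inequality for $Q_{\rm sum}$, we get

$$
\mathbb E\|Q_{\rm rand}v\|^2\le\frac{\gamma N}\mu\|v\|^2,\qquad
\mathbb E\|Q_{\rm sum}v\|^2\le\frac{\gamma^2\|v\|^2}{(1-\sqrt{1-\gamma\mu})^2}\le\frac4{\mu^2}\|v\|^2 .
$$

Both bounds are at most $M\|v\|^2/\mu^2$. Also,

$$
\mathbb E\|\nabla f(\xi)\|^2\le\ell_{f,0}^2+\sigma_f^2,\qquad \mathbb E\|\nabla^2_{xy}g(\phi_0)v\|^2\le(\ell^2+\sigma_{g,2}^2)\|v\|^2 .
$$

Since $\xi$, $\phi_0$ and $Q$ are independent, the stated $\sigma^2$ bounds $\mathbb E_k\|h^k\|^2$, and hence the variance. This proves Proposition 2.

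For Proposition 3, note that $L_f=O(\kappa^2)$ and $L=O(\kappa^3)$. So $L\sigma^2$ and $L_f^2/\mu$ are both $O(\kappa^5)$. The right side of (7) is therefore $O(1/(\alpha K)+\kappa^5\alpha+\kappa^2/K^2)$, which gives the claim. ∎

## Appendix B Proof of Proposition 4

Both examples have $d=d'=1$, exact derivatives, $x^0=y^0=0$ and $g(x,y)=\frac12(y-x)^2$. Thus $y^*(x)=x$, $\mu=1$ and $\ell=2$. Let $m=\lceil1/\alpha\rceil$, and take $K$ large enough that $\alpha,\beta<1$ and $m\le K/2$.

### B.1 The last iterate

We build a nearly flat objective with small drops, placed so that infinitely many runs end on a drop. Let $\delta_j=2^{-j}$ and

$$
f(x,y)=\int_x^\infty s(t)\,dt,\qquad s(x)=e^{-|x|}+\sum_{j\ge1}\big(2\delta_j-|x-z_j|\big)_+ ,
$$

where $z_0=0$ and $z_j\ge z_{j-1}+2$. The tents in the sum do not overlap. So $s$ is integrable and $2$-Lipschitz with $0<s\le2$, and the assumptions hold. Since $\nabla_yf=0$, either estimator gives $x^{k+1}=x^k+\alpha s(x^k)$.

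We choose $z_j$ and $K_j\ge\delta_j^{-8}$ inductively so that the run with horizon $K_j$ ends at $z_j$. Put $\bar z=z_{j-1}+2$, and take $K_j$ so large that also $a\sqrt{K_j}\,e^{-\bar z}>\bar z$. Let $X(z)$ be the endpoint of this run when only the first $j$ tents are present and the $j$th is centred at $z\ge\bar z$.

The function $X$ is continuous and bounded. Every step that starts in $[0,\bar z]$ has length at least $\alpha e^{-\bar z}$, so $X(\bar z)>\bar z$. The intermediate value theorem gives $z_j>\bar z$ with $X(z_j)=z_j$. Later tents vanish on $[0,z_j]$ and do not affect this run.

Now let $K=K_j$. Then $x^K-x^{K-m}\ge\delta_j$. Otherwise the last $m$ steps would all start in $[z_j-\delta_j,z_j]$, where $s\ge\delta_j$, and their total length would be at least $m\alpha\delta_j\ge\delta_j$.

With $q=(1-\beta)^T$, the update (3) gives $x^{k+1}-y^{k+1}=q(x^k-y^k)+(x^{k+1}-x^k)$. All increments of $x^k$ are positive, so

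$$
x^K-y^K\ge q^m(x^K-x^{K-m})\ge q^m\delta_j .
$$

As $j\to\infty$, we have $q^m\to e^{-cT}$. Hence $\sqrt K\,|y^K-y^*(x^K)|^2\ge q^{2m}\delta_j^{-2}\to\infty$. ∎

### B.2 Random truncation

Let $f(x,y)=\varphi(x)+y-x$, where $\varphi(0)=0$ and $\varphi'(x)=\max\{-1,\min\{1,x\}\}$. Then $F=\varphi\ge0$ and $h^k=F'(x^k)+\zeta_k$, where the $\zeta_k$ are independent copies of $\zeta=N2^{-N'-1}-1$. We have

$$
\mathbb E\zeta=-2^{-N},\qquad |\zeta-\mathbb E\zeta|\le N,\qquad \operatorname{Var}\zeta\ge N/4-1 .
$$

The last bound comes from the event $N'=0$. Define

$$
S_k:=\alpha\sum_{j=k}^{k+m-1}\zeta_j=x^k-x^{k+m}-\alpha\sum_{j=k}^{k+m-1}F'(x^j).
$$

The function $\psi(x):=|F'(x)|=\min\{|x|,1\}$ is even and subadditive, and $\psi(x)\le|x|$. Therefore

$$
\psi(S_k)\le\psi(x^k)+\psi(x^{k+m})+\alpha\sum_{j=k}^{k+m-1}\psi(x^j).
$$

The coefficients on the right sum to at most $4$. Applying Cauchy–Schwarz and summing over $1\le k\le K-m$ gives

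$$
(K-m)\,\mathbb E\psi(S_1)^2\le16\sum_{k=1}^K\mathbb E|F'(x^k)|^2. \tag{12}
$$

Let $\rho=\mathbb ES_1^2\ge4^{-N}+\alpha\operatorname{Var}\zeta$. Treating $N<8$ and $N\ge8$ separately, we get

$$
\rho=\Omega(4^{-N}+\alpha N)=\Omega\big(\alpha\log(1/\alpha)\big).
$$

By independence, $\mathbb E(S_1-\mathbb ES_1)^4\le3\rho^2+(\alpha N)^2\rho$. Since $\alpha N\le a$ and $\alpha N=O(\rho)$, it follows that $\mathbb ES_1^4=O(\rho^2)$. The Paley–Zygmund inequality now gives

$$
\mathbb P(S_1^2\ge\rho/2)\ge\frac{\rho^2}{4\,\mathbb ES_1^4}=\Omega(1).
$$

Hence $\mathbb E\psi(S_1)^2=\Omega(\min\{1,\rho\})=\Omega(\log K/\sqrt K)$, and (12) completes the proof. ∎

## References

[1] T. Chen, Y. Sun and W. Yin. Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781, 2021. Our references are to this version.

[2] H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

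[3] Y. Huang, Z. Wu, S. Ma and Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.

[4] J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604, 2021.

[5] Q. Xiao, S. Lu and T. Chen. A generalized alternating method for bilevel optimization under the Polyak–Łojasiewicz condition. arXiv:2306.02422, 2023.

[6] F. Huang. On momentum-based gradient methods for bilevel optimization with nonconvex lower-level. Preprint, 2023.

[7] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

[8] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[9] M. Hong, H.-T. Wai, Z. Wang and Z. Yang. A two-timescale stochastic algorithm framework for bilevel optimization: Complexity analysis and application to actor-critic. arXiv:2007.05170, version of June 2022.

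[10] K. Ji, J. Yang and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.
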